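\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Yy}{\mathcal{Y}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\vn}[1]{\|#1\|_{\mathrm{var}}}
\DeclareMathOperator*{\smin}{smin}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\KL}{KL}

\title{Online Sinkhorn is exactly solvable:\\ optimal transport from sample streams,\\ with or without regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online Sinkhorn estimates entropic optimal transport (OT) from streams of samples. Its known guarantees degrade exponentially as the regularization $\eps$ decreases. This paper shows that the algorithm becomes exactly solvable when its step sizes follow a Beta distribution. Its stationary law is then an explicit Gibbs measure on dual potentials, for all compactly supported distributions, all continuous costs and all $\eps\ge0$. Under this law the potentials are nearly optimal, uniformly in $\eps$, and the coupling they induce has exactly the prescribed marginals. We also prove finite-time bounds that remain valid at $\eps=0$. With a new batch at each iteration, the algorithm keeps the $O(1/(\eps t))$ rate of exact Sinkhorn iterations, and mixes in polynomial time whatever the dimension. With one sample per step, it solves unregularized OT without any smoothness assumption, at the minimax rate when one distribution has finite support. The choice of weights matters: with uniformly weighted batches, the unregularized iteration is inconsistent already on three points.
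\end{abstract}

In most learning problems that involve optimal transport, the two distributions are known only through samples. The usual practice is to freeze a batch, add an entropic penalty of strength $\eps$, and run Sinkhorn's algorithm \citep{cuturi}. \citet{mp} proposed to let the samples change while the algorithm runs. Their \emph{online Sinkhorn} algorithm blends new samples into the current potentials. Their \emph{randomized Sinkhorn} algorithm replaces the whole batch at each iteration.

The analysis of both schemes rests on a contraction whose margin is exponentially small in $1/\eps$. It gives no information about unregularized transport. At $\eps=0$ even the exact recursion fails, since alternating $C$-transforms stop moving after one round \citep{pc}. This leaves two basic questions. What do these stochastic iterations compute when $\eps$ is small? Do they need regularization at all?

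We answer both questions after one change to the algorithm: its step sizes are drawn at random, from a specific law. The two schemes then become Markov chain Monte Carlo methods for the same explicit measure, in which the dual OT objective plays the part of a negative energy. No contraction is needed to analyze them.

\paragraph{Contributions.} All our upper bounds hold for every $\eps\ge0$, and assume neither densities nor any regularity of the optimal plan.
\begin{itemize}
\item We give the stationary law of online Sinkhorn in closed form (Proposition~\ref{p:law}). It concentrates on nearly optimal potentials and yields an exact coupling of the two distributions (Proposition~\ref{p:acc}).
\item For the version that renews the whole batch, we prove an $O(1/t)$ bound on the last iterate and a dimension-free mixing time (Proposition~\ref{p:batch}). We show that uniform weights admit no accuracy guarantee that is uniform in $\eps$ (Proposition~\ref{p:unif}).
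\item For the version that reads one sample per step, we prove a sample complexity bound in which $\eps$ does not appear (Proposition~\ref{p:online}). At $\eps=0$, the mixing time and the finite-support sample complexity are optimal up to constants (Proposition~\ref{p:lower}).
\end{itemize}

\paragraph{Notations.} We write $\vn{h}=\sup h-\inf h$ and $(f\oplus g)(x,y)=f(x)+g(y)$. The soft minimum is $\smin_i z_i=-\eps\log\sum_ie^{-z_i/\eps}$ for $\eps>0$, and $\min_iz_i$ for $\eps=0$. The exponential law $\mathrm{Exp}(\lambda)$ has mean $1/\lambda$.

\section{Related work}

\paragraph{Sinkhorn on streams.} \citet{mp} prove that online Sinkhorn converges when the batches grow. They also show that randomized Sinkhorn has a stationary law, without identifying it or bounding its error. \citet{wps} correct their convergence rate and compress the iterates. In both papers the constants are exponential in $1/\eps$. \citet{khk} study noisy Sinkhorn steps through a continuous-time flow. \citet{gcpb} use stochastic gradients, either in a reproducing kernel space with $\eps>0$, or with one distribution discrete and known.

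\paragraph{Fixed batches.} On a fixed problem, Sinkhorn's algorithm has dual error $O(1/(\eps t))$ after $t$ iterations \citep{dgk}, and one can reach $\eps=0$ by annealing \citep{lb}. The statistical error of a fully solved batch is well understood \citep{hsm,stromme,bel}. Averaging fully solved batches gives exact couplings \citep{fatras}. Our algorithms never solve a batch: the potential at a sample is evaluated once, when it arrives.

\paragraph{Gibbs samplers.} Several ingredients come from outside OT. On finite spaces and for $\eps>0$, matrix scaling with Gamma-distributed margins is a known Gibbs sampler for log-linear models, called Bayesian iterative proportional fitting \citep{gelman,schafer}. It is the closest precedent for Proposition~\ref{p:law}. We use the stick-breaking construction of the Dirichlet process \citep{ferguson,sethuraman} and the associated Markov chain \citep{ft}. We also use the multiplicative quasi-invariance of the Gamma process \citep{cr,tvy}. At $\eps=0$ our measure is a two-species hard-core model of the type of \citet{wr}, whose alternating sampler appears in \citet{hlm}. The coupling behind Proposition~\ref{p:batch} is the gradual-shift argument of \citet{atw} and \citet{fmtt}, which \citet{at} applied to mixing times. To our knowledge, neither the link with online Sinkhorn nor its consequences for OT have been noted before.

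\section{Background: optimal transport and its dual}

\begin{assumption}\label{a:main}
The probability measures $\alpha,\beta$ have compact metric supports $\Xx,\Yy$. The cost $C:\Xx\times\Yy\to[0,R]$ is continuous, with $R>0$.
\end{assumption}

This assumption is in force throughout. For $\eps\ge0$, the transport cost is
\[
\Ww=\min_{\pi}\int C\dd\pi+\eps\KL(\pi\,|\,\alpha\otimes\beta),
\]
where $\pi$ ranges over couplings of $\alpha$ and $\beta$, and the last term is omitted if $\eps=0$.

\paragraph{Dual gap.} For a bounded Borel function $f$ on $\Xx$, set
\[
T_\alpha f(y)=-\eps\log\int e^{(f(x)-C(x,y))/\eps}\dd\alpha(x),\qquad
J(f)=\int f\dd\alpha+\int T_\alpha f\dd\beta .
\]
For $\eps=0$, set $T_\alpha f(y)=\inf_x\,(C(x,y)-f(x))$. Define $T_\beta$ symmetrically. By duality \citep{santambrogio,nutz}, $\Ww=\max J=J(f^\star)$ for a continuous pair with $g^\star=T_\alpha f^\star$ and $f^\star=T_\beta g^\star$. We measure errors by
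\[
\gap(f)=\Ww-J(f)\ge0 .
\]
This is an error for the population problem. The map $T_\alpha$ reverses order and satisfies $T_\alpha(f+c)=T_\alpha f-c$. Hence $T_\alpha$ and $\gap$ are $1$-Lipschitz for $\vn{\cdot}$.

\section{Sinkhorn iterations with random weights}

\subsection{Online iterations}

Fix $\lambda>0$. At each step draw $s\sim\mathrm{Exp}(\lambda)$ and use the step size $\eta=1-e^{-s/\eps}$. Its law is $\mathrm{Beta}(1,\lambda\eps)$. An \emph{$\alpha$-step} draws $x\sim\alpha$, keeps $f$, and updates $g$ by
\begin{equation}\label{e:step}
e^{-g/\eps}\leftarrow(1-\eta)\,e^{-g/\eps}+\eta\,e^{(f(x)-C(x,\cdot))/\eps}.
\end{equation}
A \emph{$\beta$-step} updates $f$ symmetrically. This is the update of \citet{mp}, applied to one sample and one potential at a time. As $\eps\to0$ with $\lambda$ fixed, it becomes
\[
g\leftarrow\min\big(g+s,\;C(x,\cdot)-f(x)\big).
\]
Algorithm~\ref{alg} covers both cases, with the convention $\eps\log\eta=0$ for $\eps=0$.

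\begin{algorithm}[t]
\caption{Online Sinkhorn with Beta steps, for any $\eps\ge0$}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} streams from $\alpha$ and $\beta$, parameter $\lambda$. \textbf{Set} $f=g=0$.
\For{$k=1,\dots,N$}
\State Draw $s\sim\mathrm{Exp}(\lambda)$, set $\eta=1-e^{-s/\eps}$, and toss a fair coin.
\State Heads: draw $x\sim\alpha$ and set $g\gets\smin\big(g+s,\ C(x,\cdot)-f(x)-\eps\log\eta\big)$.
\State Tails: draw $y\sim\beta$ and set $f\gets\smin\big(f+s,\ C(\cdot,y)-g(y)-\eps\log\eta\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Representation.} Apart from a decaying initial term, the potentials are stored as samples with heights. We call such families $A=\{(x_i,a_i)\}$ and $B=\{(y_j,b_j)\}$ \emph{clouds}, and write
\[
g_A=\smin_i\big(C(x_i,\cdot)-a_i\big),\qquad f_B=\smin_j\big(C(\cdot,y_j)-b_j\big).
\]
For $\eps>0$, a cloud is identified with the finite measure $\sum_ie^{a_i/\eps}\delta_{x_i}$. For $\eps=0$, it is a nonempty multiset with finitely many points above each height. We always have $\vn{f_B},\vn{g_A}\le R$. For a function or a constant $h$, let $A+h=\{(x_i,a_i+h(x_i))\}$. An $\alpha$-step then reads
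\begin{equation}\label{e:cloudstep}
A\leftarrow(A-s)\cup\{(x,\,f_B(x)+\eps\log\eta)\}.
\end{equation}
Thus $N$ steps take $O(N^2)$ cost evaluations and $O(N)$ memory.

\subsection{Refinements}\label{s:refine}

\paragraph{Renewing the whole batch.} Consider a long run of $\alpha$-steps, numbered from the most recent one. Its samples $x_1,x_2,\dots$ receive the offsets
\[
\omega_i=s_1+\dots+s_{i-1}-\eps\log\eta_i .
\]
A cloud with the law of $U=\{(x_i,-\omega_i)\}_{i\ge1}$ is called a \emph{standard cloud} for $\alpha$. In the limit the old $g$ is forgotten, and we obtain the \emph{$\alpha$-refresh}
\begin{equation}\label{e:refresh}
A\leftarrow U+f,\qquad\text{that is,}\qquad g\leftarrow\smin_i\big(C(x_i,\cdot)-f(x_i)+\omega_i\big).
\end{equation}
One \emph{iteration} consists of an $\alpha$-refresh followed by a $\beta$-refresh. This is randomized Sinkhorn, with the weights $1/n$ replaced by the stick-breaking weights $\eta_i\prod_{j<i}(1-\eta_j)$. At $\eps=0$, it is a $C$-transform in which the $i$-th sample is penalized by about $i/\lambda$.

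\paragraph{Finite batches.} Fix $\iota>0$ and stop the batch at the first $n$ such that
\[
s_1+\dots+s_n\ge L:=2R+\eps\log(1+1/\iota).
\]
Then $n-1$ is Poisson with mean $\lambda L$. If $\vn f\le R$, the function $C(\cdot,y)-f$ varies by at most $2R$. For $\eps=0$ the discarded samples therefore never improve on the first one, and the truncation is exact. For $\eps>0$ the discarded part of the sum is at most $e^{2R/\eps}/(e^{L/\eps}-1)\le\iota$ times the retained part, so $g$ increases by at most $\eps\iota$. Refreshes are $1$-Lipschitz for $\vn\cdot$, so the gap after $t$ iterations changes by at most $2t\eps\iota$.

We state our results for the untruncated iteration. Up to the logarithmic term, it uses batches of size $n\approx2\lambda R$, and its memory does not grow with $t$.

\section{Convergence analysis}

\subsection{The stationary law}

Let $U=\{(x_i,-\omega_i)\}$ and $V=\{(y_j,-\omega'_j)\}$ be independent standard clouds for $\alpha$ and $\beta$. Put
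\[
E(U,V)=\smin_{i,j}\big(C(x_i,y_j)+\omega_i+\omega'_j\big)\in[0,R].
\]
Reweight their law by the density
\begin{equation}\label{e:gibbs}
Z^{-1}e^{\lambda E(U,V)},\qquad Z=\EE\,e^{\lambda E(U,V)} .
\end{equation}
Let $\GG$ be the resulting law of $(A,B)=(U+E(U,V),\,V)$ and of the potentials $(f,g)=(f_B,g_A)$. States are taken modulo the shifts $(A,B)\mapsto(A+c,B-c)$, which act on potentials by $(f+c,g-c)$. For $\eps>0$, the clouds $U,V$ are Dirichlet processes $P,Q$, and \eqref{e:gibbs} is proportional to
\[
\Big(\iint e^{-C/\eps}\dd P\dd Q\Big)^{-\lambda\eps}.
\]

\begin{proposition}\label{p:law}
For all $\eps\ge0$ and $\lambda>0$, the law $\GG$ is invariant under $\alpha$-steps, $\beta$-steps, $\alpha$-refreshes and $\beta$-refreshes. From any continuous initial pair, the potentials of Algorithm~\ref{alg} converge in law to $\GG$, for the uniform norm modulo shifts.
\end{proposition}

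The proof is in \S\ref{s:plaw}. To describe the accuracy of $\GG$, let $e^{H(\delta)}$ be the least number of $\vn\cdot$-balls of radius $\delta$, with bounded Borel centers, that cover all functions $f_B$. It is finite by the Arzel\`a--Ascoli theorem. Set
\[
\delta_\lambda=\inf_{\delta>0}\Big(2\delta+\frac{H(\delta)}{\lambda}\Big).
\]
We show in \S\ref{s:ex} that $\delta_\lambda\to0$ as $\lambda\to\infty$, uniformly in $\eps\ge0$.

A state also tells us how to transport a new point. Draw $x\sim\alpha$ independently, and choose $y=y_j$ with probability $e^{(f(x)+b_j-C(x,y_j))/\eps}$. For $\eps=0$, choose the index that attains the minimum defining $f(x)$. Let $\bar\pi$ be the law of $(x,y)$ when the state has law $\GG$.

\begin{proposition}\label{p:acc}
For all $\eps\ge0$ and $\lambda>0$, the following hold under $\GG$.
\begin{enumerate}
\item[(i)] $\EE\,e^{\lambda\gap(f)}\le e^{\lambda\delta_\lambda}$. In particular, $\gap(f)\le\delta_\lambda+u/\lambda$ with probability at least $1-e^{-u}$.
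\item[(ii)] The estimate $D=\int f\dd\alpha+\int g\dd\beta$ satisfies $|\EE D-\Ww|\le\delta_\lambda$.
\item[(iii)] The marginals of $\bar\pi$ are exactly $\alpha$ and $\beta$, and $\int C\dd\bar\pi\le\Ww+\delta_\lambda$.
\end{enumerate}
\end{proposition}

The proof is in \S\ref{s:pacc}. An ordinary Sinkhorn half-step enforces only one marginal. Here both are exact at equilibrium, however small the batch.

\subsection{Randomized Sinkhorn}

Let $B_t$ be the cloud after $t$ iterations of \eqref{e:refresh}, and let $f_t=f_{B_t}$. Write $\rho_t$ for the law of $B_t$ modulo constants, and $\rho_\infty$ for the law of $B$ under $\GG$, also modulo constants.

\begin{proposition}\label{p:batch}
Let $\eps\ge0$, $\lambda>0$ and $\bar\eps=\max(\eps,1/\lambda)$. If $f_0=0$, then for all $t\ge1$,
\begin{equation}\label{e:main}
\EE\gap(f_t)\le\frac{R^2}{16\,\bar\eps\,t}+\delta_\lambda .
\end{equation}
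For any $f_0$ with $\vn{f_0}\le R$,
\[
\|\rho_t-\rho_\infty\|_{\mathrm{TV}}\le2^{-\lfloor t/t_0\rfloor},\qquad t_0=\Big\lceil\frac{\lambda R^2}{2\bar\eps}\Big\rceil .
\]
\end{proposition}

The proof is in \S\ref{s:pbatch}. The first term of \eqref{e:main} is the classical rate of Sinkhorn's algorithm run on $\alpha$ and $\beta$ themselves. The second does not grow with $t$, so sampling errors do not accumulate. When $\eps<1/\lambda$, resampling supplies an effective regularization $1/\lambda$, and the iteration no longer stalls. The time $t_0$ does not depend on $\alpha$, $\beta$ or the dimension.

One might expect the original weights $1/n$ to work equally well for large batches. They do not, even with unlimited time.

\begin{proposition}\label{p:unif}
Let $\Xx=\Yy=\{1,2,3\}$, $C(x,y)=1_{x\ne y}$ and
\[
\alpha=(0.20,\,0.56,\,0.24),\qquad\beta=(0.01,\,0.59,\,0.40).
\]
Consider the iteration $f\leftarrow T_{\hat\beta}T_{\hat\alpha}f$, where $\hat\alpha,\hat\beta$ are fresh empirical measures of $n$ samples. At $\eps=0$ the minima are taken over the samples. Let $G_{n,\eps}$ be the expected gap under a stationary law. Then $\liminf_nG_{n,0}\ge0.03$, and $G_{n,\eps}\to G_{n,0}$ as $\eps\to0$ for each $n$.
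\end{proposition}

The proof is in \S\ref{s:punif}. This cost is the squared distance on an equilateral triangle.

\subsection{Online Sinkhorn}

Let $M(\delta)$ be the least size of a Borel partition of $\Xx$ such that $|C(x,y)-C(x',y)|\le\delta$ for all $y$, whenever $x$ and $x'$ lie in the same cell. It is finite for every $\delta>0$.

\begin{proposition}\label{p:online}
Let $f_k$ be the potential after $k$ steps of Algorithm~\ref{alg}. For all $\eps,\delta\ge0$, $\lambda>0$ and $N\ge1$,
\[
\frac1N\sum_{k=0}^{N-1}\EE\gap(f_k)\le\frac{2\lambda R^2}{N}+\frac{17M(\delta)}{\lambda}+4\delta .
\]
With $\lambda=3\sqrt{M(\delta)N}/R$, the right-hand side is at most $12R\sqrt{M(\delta)/N}+4\delta$.
\end{proposition}

The proof is in \S\ref{s:ponline}. Since $J$ is concave, the bound also holds for the average of the $f_k$. Online Sinkhorn is therefore consistent, uniformly in $\eps\ge0$, for every problem satisfying Assumption~\ref{a:main}.

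\section{Examples}\label{s:ex}

\subsection{Explicit rates}

Up to a constant, $f_B$ takes values in $[0,R]$. It varies by at most $\delta$ on each cell of the partition defining $M(\delta)$. Rounding its infimum on each cell down to a multiple of $\delta$ gives
\[
H(2\delta)\le M(\delta)\log(1+R/\delta)\qquad\text{for all }\eps\ge0 .
\]
For $C=|x-y|^2/2$ on bounded subsets of $\mathbb R^d$, the functions $|x|^2/2-f_B(x)$ are convex and uniformly Lipschitz on $\mathbb R^d$. Uniformly bounded and uniformly Lipschitz convex functions on a cube have metric entropy $O(\delta^{-d/2})$ in the uniform norm \citep{bronshtein}. So $H(\delta)=O(\delta^{-d/2})$ in this case.

These bounds give the following rates, with constants independent of $\eps$. The first two rows do not restrict the dimension of $\Yy$.

\begin{center}
\begin{tabular}{lcc}
\toprule
Setting & Stationary error $\delta_\lambda$ & Proposition~\ref{p:online}\\
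\midrule
$\alpha$ has $m$ atoms & $O\big(m\log(2+\lambda R)/\lambda\big)$ & $12R\sqrt{m/N}$\\
Lipschitz cost, $\Xx\subset\mathbb R^d$ & $O\big((\log\lambda/\lambda)^{1/(d+1)}\big)$ & $O(N^{-1/(d+2)})$\\
Quadratic cost in $\mathbb R^d$ & $O(\lambda^{-2/(d+2)})$ & $O(N^{-1/(d+2)})$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Lower bounds}

\begin{proposition}\label{p:lower}
Let $\eps=0$, $\Xx=\Yy=\{1,\dots,m\}$, $C(x,y)=R\,1_{x\ne y}$, and let $\beta$ be uniform.
\begin{enumerate}
\item[(i)] If $m=2$, $\alpha=\beta$ and $f_0=(R/2,0)$, then $\|\rho_t-\rho_\infty\|_{\mathrm{TV}}\ge1/4$ for $1\le t\le\lambda^2R^2/256$.
\item[(ii)] Let $m$ be even and $N\ge m$. For every estimator $\hat f$ based on $N$ samples, there is an $\alpha$ such that $\EE\gap(\hat f)\ge\frac R{32}\sqrt{m/N}$.
\end{enumerate}
\end{proposition}

The proof is in \S\ref{s:plower}. Part (i) matches the mixing time $t_0=\lceil\lambda^2R^2/2\rceil$. Part (ii) is a standard argument of Assouad type, and matches the first row of the table.

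\section{Conclusion}

With Beta step sizes, online and randomized Sinkhorn sample an explicit Gibbs measure on the dual of the transport problem. They solve OT between arbitrary compactly supported distributions from streams, and entropic regularization becomes optional.

Some questions remain open. In dimension $d>2$, our rate $N^{-1/(d+2)}$ for Lipschitz costs is slower than the rate $N^{-1/d}$ of a fully solved batch. We bound the mixing time only for the version that renews the whole batch. Unbounded costs are not covered, and we have not evaluated the algorithms numerically.

\appendix
\section{Proofs}

Three lemmas on clouds come first. The propositions follow in order.

\subsection{Useful lemmas}

For a cloud $A$ and a bounded Borel function $h$, put
\[
A[h]=\smin_i\big(h(x_i)-a_i\big).
\]
This is nondecreasing in $h$, and it satisfies $A[h+c]=A[h]+c$ and $(A+\varphi)[h]=A[h-\varphi]$. A standard cloud has $U[0]=0$, so $\inf h\le U[h]\le\sup h$. Also $E(U,V)=U[f_V]=V[g_U]$.

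For $\eps>0$, the next identity is the known quasi-invariance of the Dirichlet process \citep{tvy}. We include a proof.

\begin{lemma}\label{l:shift}
Let $U$ be a standard cloud for $\alpha$, and let $h$ be bounded and Borel. If $\Phi\ge0$ is measurable and $\Phi(A+c)=\Phi(A)$ for all constants $c$, then
\[
\EE\,\Phi(U+h)=\EE\big[\Phi(U)\,e^{\lambda(U[h]-\int h\dd\alpha)}\big].
\]
In particular,
\begin{equation}\label{e:mk}
\EE\,e^{\lambda U[h]}=e^{\lambda\int h\dd\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
Neither side changes if a constant is added to $h$, so assume $h\le0$.

Let $\eps=0$, and let $s_0\sim\mathrm{Exp}(\lambda)$ be independent of $U$. Then $\Pi=U-s_0$ is a Poisson process on $\Xx\times(-\infty,0]$ with intensity $\lambda\,\alpha\otimes\mathrm{Leb}$. So $\Pi+h$ has the law of $\Pi$ conditioned to have no point above the graph of $h$. This event has probability $e^{\lambda\int h\dd\alpha}$. It equals $\{s_0\ge-U[h]\}$, so its probability given $U$ is $e^{\lambda U[h]}$. The claim follows.

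Let $\eps>0$, and put $\theta=\lambda\eps$ and $P=\sum_ie^{-\omega_i/\eps}\delta_{x_i}$. Let $G\sim\mathrm{Gamma}(\theta,1)$ be independent of $P$. By \citet{ferguson} and \citet{sethuraman}, $\gamma=GP$ is the Gamma process with base measure $\theta\alpha$. This means that
\[
\EE\,e^{-\int r\dd\gamma}=e^{-\theta\int\log(1+r)\dd\alpha}\qquad\text{for all bounded }r\ge0 .
\]
Comparing these Laplace functionals shows that the law of $e^{h/\eps}\gamma$ has density
\[
\exp\Big(-\int(e^{-h/\eps}-1)\dd\gamma-\lambda\int h\dd\alpha\Big)
\]
with respect to the law of $\gamma$. Integrating out $G$ gives $(\int e^{-h/\eps}\dd P)^{-\theta}e^{-\lambda\int h\dd\alpha}$, which is the stated density.
\end{proof}

\begin{lemma}\label{l:cond}
Under $\GG$, the cloud $A-f$ is standard for $\alpha$, and is independent of $B$ modulo constants. The cloud $B-g$ is standard for $\beta$, and is independent of $A$ modulo constants. The law of $V$ has density $Z^{-1}e^{\lambda\int f_V\dd\alpha}$ with respect to the standard law.
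\end{lemma}

\begin{proof}
The weight in \eqref{e:gibbs} is $e^{\lambda U[f]}$, with $f=f_V$. Integrating out $U$ by \eqref{e:mk} gives the last claim. By Lemma~\ref{l:shift}, given $V$, the cloud $U$ has the law of $U'+f$ modulo constants, where $U'$ is standard. So $A-f$ has the law of $U'$ modulo constants. The constant is fixed by
\[
(A-f)[0]=U[f]-E(U,V)=0=U'[0].
\]
This proves the first claim. The second is symmetric, because $(A,B)$ is a shift of $(U,V+E(U,V))$, and shifts do not change $B-g$.
\end{proof}

\begin{lemma}\label{l:kl}
Modulo constants, the relative entropy of the law of $U+h$ with respect to the law of $U$ is at most $\lambda\vn h^2/(8\bar\eps)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:shift}, the log-density at a cloud $A$ is $\lambda(A[h]-A[0]-\int h\dd\alpha)$. Evaluate it at $A=U+h$ and put $k=-h$. The relative entropy is
\[
\lambda\Big(\int k\dd\alpha-\EE\,U[k]\Big).
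\]
The variable $U[k]$ lies in an interval of length $\vn h$. So \eqref{e:mk} and Hoeffding's lemma give
\[
\lambda\int k\dd\alpha\le\lambda\,\EE\,U[k]+\lambda^2\vn h^2/8 .
\]
If $\eps>0$, we also have $\EE P=\alpha$. Jensen's inequality and Hoeffding's lemma then give
\[
\EE\,U[k]\ge-\eps\log\int e^{-k/\eps}\dd\alpha\ge\int k\dd\alpha-\frac{\vn h^2}{8\eps}.
\]
Take the better of the two bounds.
\end{proof}

\subsection{Proof of Proposition~\ref{p:law}}\label{s:plaw}

\paragraph{Invariance.} An $\alpha$-refresh keeps $B$ and replaces $A-f$ by an independent standard cloud. By Lemma~\ref{l:cond}, it preserves $\GG$. By \eqref{e:cloudstep}, an $\alpha$-step keeps $B$ and replaces the standard cloud $U'=A-f$ by
\[
\{(x,\eps\log\eta)\}\cup(U'-s).
\]
By the definition of the offsets, this cloud is again standard, and it is still independent of $B$. So the step preserves $\GG$. The $\beta$-updates are symmetric.

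\paragraph{Convergence.} Run a second copy $(f',g')$, started from $\GG$, with the same draws. Let $\Delta$ be the oscillation of the function that equals $f-f'$ on $\Xx$ and $g'-g$ on $\Yy$. As a map of $(f,-g)$, each step preserves order and commutes with adding a constant. Hence $\Delta$ never increases.

Under $\GG$ we have $|f'\oplus g'-C|\le2R$, because $f_V$, $g_U$ and $E(U,V)$ lie in $[0,R]$. So both copies satisfy $|f\oplus g-C|\le2R+\Delta_0$ at all times, where $\Delta_0$ is the initial value of $\Delta$.

Fix $\delta>0$. Consider an $\alpha$-step followed by a $\beta$-step, both with $s$ above a threshold that depends only on $\delta,\eps,R$ and $\Delta_0$. In each copy, the first step brings $g$ within $\delta$ of $C(x,\cdot)-f(x)$. The second brings $f$ within $\delta$ of $C(\cdot,y)-g(y)$. Afterwards $\Delta\le8\delta$. Almost surely such a pair of steps occurs. Thus $\Delta\to0$ almost surely, while the second copy keeps the law $\GG$. \qed

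\subsection{Proof of Proposition~\ref{p:acc}}\label{s:pacc}

Let $\varphi$ be bounded and Borel on $\Xx$, and let $B$ be a cloud. Exchanging the sum and the integral gives
\begin{equation}\label{e:swap}
B[T_\alpha\varphi]=-\eps\log\int e^{-(f_B-\varphi)/\eps}\dd\alpha .
\end{equation}
For $\eps=0$ the right-hand side is $\inf(f_B-\varphi)$. In both cases it lies between $\inf(f_B-\varphi)$ and $\int(f_B-\varphi)\dd\alpha$. Fix $\delta>0$, and let $\mathcal N$ be a set of $e^{H(\delta)}$ centers as in the definition of $H$.

\paragraph{Part (i).} Put $\psi=T_\alpha\varphi$. By \eqref{e:swap},
\[
\int f_V\dd\alpha=J(\varphi)+\Big(V[\psi]-\int\psi\dd\beta\Big)+r,\qquad0\le r\le\vn{f_V-\varphi}.
\]
Multiply by $\lambda$, exponentiate, and integrate under the standard law of $V$. By \eqref{e:mk}, the factor coming from the bracket has mean one. Taking $\varphi=f^\star$ and using $r\ge0$ gives
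\[
Z=\EE\,e^{\lambda\int f_V\dd\alpha}\ge e^{\lambda\Ww}.
\]
For general $\varphi$, the upper bound on $r$ and Lemma~\ref{l:cond} give
\[
\GG\big(\vn{f-\varphi}\le\delta\big)\le Z^{-1}e^{\lambda(J(\varphi)+\delta)}\le e^{\lambda(\delta-\gap(\varphi))}.
\]
On this event $\gap(f)\le\gap(\varphi)+\delta$. Summing over $\varphi\in\mathcal N$ yields
\[
\EE\,e^{\lambda\gap(f)}\le e^{H(\delta)+2\lambda\delta}.
\]
It remains to optimize $\delta$.

\paragraph{Part (ii).} Put $S(\psi)=B[\psi]+\int(g-\psi)\dd\beta$. This quantity does not change under shifts of the state. Since $B[\psi]=(B-g)[\psi-g]$, Lemma~\ref{l:cond} and \eqref{e:mk} give $\EE\,e^{\lambda S(\psi)}=1$ for each deterministic $\psi$.

The map $\varphi\mapsto S(T_\alpha\varphi)$ is $1$-Lipschitz for $\vn\cdot$. By \eqref{e:swap} we have $B[T_\alpha f]=0$, so its value at $\varphi=f$ is $D-J(f)$. Therefore
\[
\EE\,e^{\lambda(D-J(f))}\le e^{\lambda\delta}\sum_{\varphi\in\mathcal N}\EE\,e^{\lambda S(T_\alpha\varphi)}=e^{\lambda\delta+H(\delta)} .
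\]
By Jensen's inequality, $\EE D\le\EE J(f)+\delta_\lambda\le\Ww+\delta_\lambda$.

For the lower bound, use the representative $B=V$. Given $B$, the cloud $A-f$ is standard. So $\EE[g\,|\,B]\ge T_\alpha f$, by Jensen's inequality if $\eps>0$ and pointwise if $\eps=0$. With (i), this gives $\EE D\ge\EE J(f)\ge\Ww-\delta_\lambda$.

\paragraph{Part (iii).} We attach a plan $\pi_{AB}$ to each state. For $\eps>0$, set
\[
\pi_{AB}=\sum_{i,j}e^{(a_i+b_j-C(x_i,y_j))/\eps}\,\delta_{(x_i,y_j)} .
\]
Its marginals $P,Q$ are the probability measures identified with $A-f$ and $B-g$. Its density with respect to $P\otimes Q$ is $e^{(f\oplus g-C)/\eps}$. Since relative entropy is nonnegative,
\begin{equation}\label{e:plan}
\int C\dd\pi_{AB}\le\int f\dd P+\int g\dd Q .
\end{equation}

For $\eps=0$, we have $a_i+b_j\le C(x_i,y_j)$ for all $i,j$, with equality for at least one pair. Equality forces $a_i=f(x_i)$ and $b_j=g(y_j)$. A standard cloud almost surely has exactly one point at height zero, so this pair is unique. Let $\pi_{AB}$ be the Dirac mass at $(x_i,y_j)$, with marginals $P,Q$. Then \eqref{e:plan} holds with equality.

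In both cases, $\pi_{AB}$ is obtained by drawing $x\sim P$ and then choosing $y$ from $B$ by the rule that defines $\bar\pi$. By Lemma~\ref{l:cond}, $P$ has conditional mean $\alpha$ given $B$ modulo constants. Hence $\EE\,\pi_{AB}=\bar\pi$. Likewise, $Q$ has conditional mean $\beta$ given $A$ modulo constants. So the marginals of $\bar\pi$ are $\alpha$ and $\beta$.

The same two facts show that $\int f\dd(P-\alpha)$ and $\int g\dd(Q-\beta)$ have mean zero. Taking expectations in \eqref{e:plan} gives $\int C\dd\bar\pi\le\EE D\le\Ww+\delta_\lambda$. \qed

\subsection{Proof of Proposition~\ref{p:batch}}\label{s:pbatch}

Let $\rho_t$ and $\tilde\rho_t$ correspond to initial potentials with $\vn{f_0-\tilde f_0}\le r$. We first prove that
\begin{equation}\label{e:harnack}
\KL(\rho_t\,|\,\tilde\rho_t)\le\frac{\lambda r^2}{16\,\bar\eps\,t}.
\end{equation}
All clouds are taken modulo constants.

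Number the refreshes $k=1,\dots,2t$. The first chain starts at $\varphi_0=f_0$. At refresh $k$ it forms the cloud $U_k+\varphi_{k-1}$, where $U_k$ is a fresh standard cloud. Let $\varphi_k$ be the potential of this cloud.

Define an auxiliary process with $\tilde\varphi_0=\tilde f_0$ and the same $U_k$. At refresh $k$ it forms the cloud
\[
U_k+\tilde\varphi_{k-1}+h_k,\qquad h_k=\frac{\varphi_{k-1}-\tilde\varphi_{k-1}}{2t-k+1},
\]
whose potential is $\tilde\varphi_k$. A refresh is $1$-Lipschitz for $\vn\cdot$. By induction,
\[
\vn{\varphi_k-\tilde\varphi_k}\le\frac{2t-k}{2t}\,r,\qquad\vn{h_k}\le\frac r{2t}.
\]
At $k=2t$ the two clouds coincide. So the last auxiliary cloud has law $\rho_t$.

Without the terms $h_k$, the auxiliary process would be the chain started at $\tilde f_0$. Each $h_k$ is determined by $U_1,\dots,U_{k-1}$. By Lemma~\ref{l:kl}, given these variables, the $k$-th auxiliary cloud has relative entropy at most $\lambda(r/2t)^2/(8\bar\eps)$ with respect to the unperturbed transition. By convexity, the same bound holds when we condition only on the earlier auxiliary clouds. The chain rule sums these $2t$ terms. Keeping only the last cloud can only decrease the relative entropy. This proves \eqref{e:harnack}.

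\paragraph{The gap.} Let $f_0=0$, and draw $\tilde f_0$ from $\GG$. Then we may take $r=R$. By convexity and Proposition~\ref{p:law},
\[
\KL(\rho_t\,|\,\rho_\infty)\le\frac{\lambda R^2}{16\,\bar\eps\,t}.
\]
The Donsker--Varadhan inequality and Proposition~\ref{p:acc}(i) give
\[
\lambda\,\EE\gap(f_t)\le\KL(\rho_t\,|\,\rho_\infty)+\log\EE_{\GG}\,e^{\lambda\gap(f)}\le\frac{\lambda R^2}{16\,\bar\eps\,t}+\lambda\delta_\lambda .
\]

\paragraph{Mixing.} All potentials met by the chain have variation norm at most $R$, so any two are within $r=2R$. For $t=t_0$, the right-hand side of \eqref{e:harnack} is at most $1/2$. By Pinsker's inequality, the laws after $t_0$ iterations from any two such potentials are within $1/2$ in total variation. Each block of $t_0$ iterations therefore at least halves the distance to $\rho_\infty$. \qed

\subsection{Proof of Proposition~\ref{p:unif}}\label{s:punif}

Let $\eps=0$, and work modulo constants. Consider the six states $f=1_I$, $g=-1_I$, where $I$ is a nonempty proper subset of $\{1,2,3\}$. Direct evaluation of the transforms gives two rules.
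\begin{itemize}
\item An $\alpha$-batch with support $S$ replaces $I$ by $I\cap S$ if this set is nonempty, and by $S$ otherwise.
\item A $\beta$-batch acts in the same way on the complement of $I$.
\end{itemize}
A $\beta$-batch supported on one point sends every potential to the same one of these states. So the stationary law $\mu$ is unique, and it is carried by the six states.

We have $J(1_I)=\alpha(I)-\beta(I)$, and $\alpha-\beta=(0.19,-0.03,-0.16)$. Hence $\gap(1_I)\ge0.03$ unless $I=\{1\}$. It suffices to show that $\mu(I=\{1\})\to0$.

The chain moves from $\{1\}$ to $\{2,3\}$ if the $\alpha$-batch has support $\{2,3\}$ and the $\beta$-batch has full support. This has probability $(1-o(1))\,0.8^n$. It leaves $\{2,3\}$ only if some batch misses a point, which has probability at most $6\cdot0.99^n$. By stationarity,
\[
(1-o(1))\,0.8^n\,\mu(I=\{1\})\le6\cdot0.99^n\,\mu(I=\{2,3\}).
\]

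The chain moves from $\{2,3\}$ to $\{2\}$ if the $\alpha$-batch has support $\{1,2\}$ and the $\beta$-batch has full support. It leaves the pair of states $\{2\},\{1,2\}$ only if the $\alpha$-batch misses $2$ or the $\beta$-batch misses $3$. So
\[
(1-o(1))\,0.76^n\,\mu(I=\{2,3\})\le0.44^n+0.6^n .
\]
Together these give $\mu(I=\{1\})=O\big((0.594/0.608)^n\big)\to0$.

Finally, fix $n$. The set $\{\vn f\le1\}$ is compact modulo constants. On it, the updates are continuous in $f$ and converge uniformly as $\eps\to0$, and so does the gap. Every weak limit of stationary laws is thus stationary for $\eps=0$, and equals $\mu$. Hence $G_{n,\eps}\to G_{n,0}$. \qed

\subsection{Proof of Proposition~\ref{p:online}}\label{s:ponline}

We track an $L^2$ distance to the optimum, as in the usual analysis of stochastic gradient methods.

\paragraph{Reductions.} It suffices to treat $\eps>0$. Indeed, for fixed draws the iterates converge uniformly as $\eps\to0$. Moreover $J(f)$ converges for continuous $f$, and $\Ww$ is smallest at $\eps=0$. Fatou's lemma then gives the case $\eps=0$.

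Dividing $C,f,g,s,R,\delta$ by $\eps$ and multiplying $\lambda$ by $\eps$, we may take $\eps=1$. All iterates and the optimal potentials have variation norm at most $R$, so $\gap(f_k)\le2R$. We may therefore assume $\delta\le R/2$ and $N\ge\lambda R$, and also $M=M(\delta)<\infty$.

Let $\Xx_i$ be the cells of the partition that have positive mass $\alpha_i$. Both $f_k$ and $f^\star$ vary by at most $\delta$ on each cell. Normalize $\int e^{g^\star}\dd\beta=1$, so that $0\le f^\star\le R$ and $|g^\star|\le R$. Put
\[
f^\circ=f^\star-2\delta,\qquad p^\circ=e^{f^\circ\oplus g^\star-C}.
\]
Since $\int e^{f^\star\oplus g^\star-C}\dd\alpha=1$ for every $y$, we have
\begin{equation}\label{e:comp}
\iint p^\circ\le1,\qquad p^\circ\le1/\alpha_i\ \text{ on }\Xx_i\times\Yy .
\end{equation}
Here and below, $\iint$ denotes the integral against $\alpha\otimes\beta$. Define
\[
\mathcal V_k=\|f_k-f^\circ\|^2_{L^2(\alpha)}+\|g_k-g^\star\|^2_{L^2(\beta)},\qquad\text{so that }\mathcal V_0\le2R^2 .
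\]

\paragraph{Two consequences of the exponential law.} For $p>0$, put
\[
\ell=\log(1-\eta+\eta p),\qquad m=\ell+s\ge0,\qquad q=1-e^{-m}=\eta p\,e^{-\ell}.
\]
Let $\Lambda(p)=\lambda\,\EE m$, which is increasing in $p$. Integration by parts gives $\lambda\,\EE F(s)=\EE F'(s)$ for $F=m$ and for $F=\eta m$, since both vanish at $s=0$.

We have $\partial_sm=pe^{s-m}$. By Jensen's inequality, $\Lambda(p)\ge p\,e^{-\Lambda(p)/\lambda}$. We also have $\partial_s(\eta m)=(1-\eta)m+q\le2m$. Therefore
\begin{equation}\label{e:ibp}
p\le\Lambda(p)\,e^{\Lambda(p)/\lambda},\qquad\lambda\,\EE[\eta m]\le2\Lambda(p)/\lambda .
\end{equation}

\paragraph{One step.} Condition on $(f,g)=(f_k,g_k)$, and take $p=e^{f\oplus g-C}$ in the definitions above. A $\beta$-step subtracts $\ell(\cdot,y)$ from $f$. An $\alpha$-step subtracts $\ell(x,\cdot)$ from $g$. Averaging over the coin gives
\[
\EE\,\mathcal V_{k+1}-\mathcal V_k=\EE\iint\ell\,\big(\ell-\log(p/p^\circ)\big).
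\]
Put $b=\eta p^\circ$, so that $\ell-\log(p/p^\circ)=\log(b/q)$. Since $\ell=m-s$, the integrand equals
\[
m\log(b/q)+s\log(p/p^\circ)-s\ell,\qquad\text{with }-s\ell\le s^2 .
\]
We claim that $m(1+\log(b/q))\le b(1+m)$. This is clear if $1+\log(b/q)\le0$. Otherwise it follows from $m\le q(1+m)$ and $q(1+\log(b/q))\le b$.

Write $D=\int f\dd\alpha+\int g\dd\beta$ and
\[
\Sigma_k=\sum_i\frac1{\alpha_i}\int_{\Xx_i}\int_\Yy\Lambda(p)\dd\beta\dd\alpha .
\]
We have $\iint\log(p/p^\circ)=D-\Ww+2\delta$. Also $\lambda\,\EE\eta\le\lambda\,\EE s=1$ and $\lambda\,\EE s^2=2/\lambda$. With \eqref{e:comp} and \eqref{e:ibp}, we obtain
\begin{equation}\label{e:drift}
\lambda(\EE\,\mathcal V_{k+1}-\mathcal V_k)\le D-\Ww+2\delta+1-\iint\Lambda(p)+\frac{2\Sigma_k+2}\lambda .
\end{equation}

\paragraph{From $D$ to the gap.} By definition, $D-J(f)=\int\log\big(\int p\dd\alpha\big)\dd\beta$. Fix $y$, and let $p_i=\inf_{\Xx_i}p(\cdot,y)$. Then $p\le e^{2\delta}p_i$ on $\Xx_i$. By \eqref{e:ibp},
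\[
\int p\dd\alpha\le e^{2\delta}\sum_i\alpha_i\Lambda(p_i)\,e^{\Lambda(p_i)/\lambda}
\le e^{2\delta}\Big(\int\Lambda(p)\dd\alpha\Big)\exp\Big(\frac1\lambda\sum_i\Lambda(p_i)\Big).
\]
Take logarithms, use $\log z\le z-1$, and integrate over $y$. This gives
\[
D-J(f)\le2\delta+\iint\Lambda(p)-1+\frac{\Sigma_k}\lambda .
\]
When we combine this with \eqref{e:drift}, the terms $\iint\Lambda(p)-1$ cancel. After removing the conditioning,
\begin{equation}\label{e:onestep}
\EE\gap(f_k)\le\lambda\,\EE(\mathcal V_k-\mathcal V_{k+1})+4\delta+\frac{3\,\EE\Sigma_k+2}\lambda .
\end{equation}

\paragraph{The average of $\Sigma_k$.} For every $x$, the conditional mean of $f_{k+1}(x)-f_k(x)$ is
\begin{equation}\label{e:balance}
\frac1{2\lambda}\Big(1-\int\Lambda(p(x,y))\dd\beta(y)\Big).
\end{equation}
The symmetric formula holds for $g$. So $\int f_k\dd\alpha$ and $\int g_k\dd\beta$ have the same drift, and hence the same expectation.

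Since $C\ge0$, the update \eqref{e:step} preserves the inequality $\max f+\max g\ge0$. Thus $\int f_N\dd\alpha+\int g_N\dd\beta\ge-2R$. It follows that $\EE\int f_N\dd\alpha\ge-R$, and so $\EE f_N(x)\ge-2R$ for every $x$. Summing \eqref{e:balance} over $k$ and averaging over each cell gives
\[
\frac1N\sum_{k<N}\EE\Sigma_k\le M\Big(1+\frac{4\lambda R}N\Big)\le5M .
\]
Finally, average \eqref{e:onestep} over $k<N$, and use $\mathcal V_0\le2R^2$ and $15M+2\le17M$. \qed

\subsection{Proof of Proposition~\ref{p:lower}}\label{s:plower}

\paragraph{Part (i).} In a standard cloud, the smallest offsets at the two points differ by the difference of two independent $\mathrm{Exp}(\lambda/2)$ variables. This is centered, with variance $8/\lambda^2$. Follow $f(1)-f(2)$ and $g(2)-g(1)$ alternately. They form a random walk with these increments, clipped to $[-R,R]$ and started at $R/2$.

By Kolmogorov's inequality, the walk stays in $(0,R)$ for $2t$ steps with probability at least $1-64t/(\lambda R)^2\ge3/4$. Under $\GG$, the event $f(1)>f(2)$ has probability at most $1/2$, by symmetry.

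\paragraph{Part (ii).} Put $\gamma=\frac14\sqrt{m/N}$. For $\sigma\in\{\pm1\}^{m/2}$, let $\alpha$ give mass $(1+\gamma\sigma_i)/m$ to the point $2i-1$ and mass $(1-\gamma\sigma_i)/m$ to the point $2i$. Then $\Ww=\gamma R/2$.

The function $u=-T_\alpha\hat f$ can be computed without knowing $\sigma$. It satisfies $u\ge\hat f$ and $\vn u\le R$. Hence
\[
\gap(\hat f)\ge\Ww-\int u\dd(\alpha-\beta)=\frac\gamma m\sum_{i=1}^{m/2}\Big(R-\sigma_i\big(u(2i-1)-u(2i)\big)\Big).
\]
Every term of the sum is nonnegative. It is at least $R$ unless $u(2i-1)-u(2i)$ has the sign of $\sigma_i$.

Flipping one sign changes the law of $N$ samples by at most $8N\gamma^2/m=1/2$ in relative entropy, and so by at most $1/2$ in total variation. For uniformly random $\sigma$, each sign is therefore missed with probability at least $1/4$. The average expected gap is at least $\gamma R/8$, which proves the claim. \qed

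\end{document}
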